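# When Do k-Anonymous Marginals Come from an Anonymous Table?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher who cannot release a detailed table can instead release several of its marginals, each of them k-anonymous. Must some anonymous table have these marginals? If none does, anyone can prove from the release that some individual is rare. We study this question for exact marginals over the quasi-identifiers.

The answer is governed by decomposability. For every non-decomposable schema and every k, there are k-anonymous marginals, over suitable domains, such that every consistent table contains a unique individual. In contrast, a decomposable collection of p such marginals with s nonzero counts always has a consistent table that is Ω(k / min{p, log(ks)})-anonymous. Up to constants, the loss p is optimal for every decomposable schema (for large k and suitable domains), and the loss log k is optimal among collections with polynomially many counts. Even a decomposable collection can force a unique individual, but the smallest one that does so has $2^{\Theta(k^3)}$ nonzero counts.

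## 1. INTRODUCTION

Making a table k-anonymous [18] often destroys much of its content. Kifer and Gehrke [12] proposed recovering some of it by publishing several anonymized marginals. They asked that each marginal be k-anonymous (*k-link anonymity*). They also asked that any tuple that can occur at all occur at least k times in some consistent table (*k-combinatorial anonymity*). To make their computations tractable, they restricted attention to decomposable collections.

The second requirement allows a different table for each tuple. Figure 1 shows why this matters. The two marginals describe nine people, are decomposable, and meet both requirements with k = 3. Now suppose that nobody has a unique combination of district and age. Then the three residents of each district share an age range, so both age counts are multiples of 3. They are not, so the release proves that somebody is unique.

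| District | Count |
|---|---|
| North | 3 |
| Center | 3 |
| South | 3 |

| Age | Count |
|---|---|
| ≤ 40 | 4 |
| > 40 | 5 |

**Figure 1: Two 3-anonymous marginals that force a unique individual**

This raises a basic question. Given k-anonymous marginals, for which m is there a *single* m-anonymous table that explains all of them? The best such m measures how far the release goes beyond anything computable from one anonymous table. One might expect to lose a constant factor for each marginal that is joined in, so that about log k marginals would destroy all anonymity. For decomposable collections the truth is very different.

We will set up notation in Section 2 and state our theorems in Section 3. In Section 4 we will show that nothing survives without decomposability. In Section 5 we will develop rounding tools for junction trees, and in Section 6 we will give three constructions of anonymous tables. Section 7 contains the lower bounds, and Section 8 discusses earlier work.

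Our contributions are a characterization of decomposability by a privacy property, the order of the anonymity loss for each schema and for releases of polynomial size, and the size of the smallest decomposable release that forces a unique individual, up to a constant factor in the exponent.

## 2. PRELIMINARIES

This section fixes the privacy definitions and the notation for junction trees. Logarithms are base 2, and inequalities between vectors hold coordinatewise.

### 2.1 Releases and Privacy

Attributes have finite domains. A *table* $T$ assigns a nonnegative integer count $T(t)$ to each tuple $t$. We also think of it as a list of rows. Its marginal on an attribute set $E$ is $T_E$. A table or marginal is *k-anonymous* if all its nonzero counts are at least $k$.

A *schema* is a family $H=\{E_1,\dots,E_p\}$ of nonempty sets that cover the attributes, none contained in another. These conventions lose nothing: a contained marginal is redundant, and an unpublished attribute can be given a constant value.

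**DEFINITION 2.1 (RELEASE).** *A* release *is the list $T_{E_1},\dots,T_{E_p}$ of marginals of a nonempty table. A* witness *is any table with these marginals. A* cell *is a pair $e=(i,t)$ with $T_{E_i}(t)>0$, and $f_e$ denotes this count.*

We write $C_i$ for the set of cells of the $i$th marginal and $s$ for the total number of cells. Thus $p\le s$.

**DEFINITION 2.2 (LINK AND COMBINATORIAL ANONYMITY [12]).** *A release is* k-link anonymous *if $f_e\ge k$ for every cell. It is* k-combinatorially anonymous *if every tuple that occurs in some witness has count at least $k$ in some witness.*

All our attributes are quasi-identifiers. Marginals with totally ordered generalizations are covered, since they are ordinary marginals over induced attributes [12, Section 6.1]. A sensitive attribute that occurs in only one marginal is also harmless: its values can be distributed over the rows of a witness afterwards. We do not treat sensitive attributes that occur in several marginals.

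### 2.2 Junction Trees

A *junction tree* for $H$ is a tree on $\{1,\dots,p\}$ in which the nodes containing any given attribute form a connected set. Adjacent nodes may have disjoint attribute sets. A schema is *decomposable* if it has a junction tree. This is equivalent to the definition by triangulated graphs [4]. We root every junction tree. The following fact is standard.

**LEMMA 2.1 (GLUING).** *Suppose that tables on $E_1,\dots,E_p$ have equal marginals on $E_u\cap E_v$ for every edge $uv$ of a junction tree. Then they are the marginals of one table.*

*Proof.* Start with the rows of the root's table and work downwards. At a node $v$ with parent $u$, match the current rows to the rows of $v$'s table so that matched rows agree on $E_u\cap E_v$. Then copy the attributes of $E_v\setminus E_u$, which have not appeared before. ∎

Fix a decomposable release. A *class* of a node $v$ with parent $u$ is a value $\sigma$ of $E_u\cap E_v$ that occurs in the release. Let $C_u(\sigma)$ and $C_v(\sigma)$ be the cells of $u$ and of $v$ that project to $\sigma$. The root has one class, containing all its cells.

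**DEFINITION 2.3 (BALANCED VECTOR).** *A real vector $x$ indexed by the cells is* balanced *if its sums over $C_u(\sigma)$ and $C_v(\sigma)$ agree for every class $\sigma$ of every non-root node $v$. We write $x(\sigma)$ for the sum over $C_v(\sigma)$.*

The vector $f$ is balanced. By Lemma 2.1, every nonnegative integer balanced vector lists the marginal counts of some table.

If a tuple $t$ occurs in a witness, let $\chi(t)$ be the 0/1 vector marking its $p$ cells. Under k-link anonymity, $f-k\chi(t)$ is nonnegative and balanced. Hence *a decomposable k-link anonymous release is automatically k-combinatorially anonymous.*

## 3. JOINT ANONYMITY

In this section we define the property that fails in Figure 1 and state our results.

**DEFINITION 3.1 (JOINT ANONYMITY).** *A release is* jointly m-anonymous *if it has an m-anonymous witness.*

This definition concerns what can be deduced with certainty from the release alone. Its failure need not reveal *who* is rare, and it offers no protection against background knowledge.

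Let $K_H(m)$ be the least $k$ such that every k-link anonymous release with schema $H$, over any finite domains, is jointly m-anonymous. Set $K_H(m)=\infty$ if there is no such $k$.

**THEOREM 3.1 (SCHEMAS).** *Let $H$ be a schema with $p$ sets.*

1. *If $H$ is not decomposable, then for every $k\ge2$ some release with schema $H$ is k-link and k-combinatorially anonymous but not jointly 2-anonymous. Thus $K_H(m)=\infty$ for all $m\ge2$.*
2. *If $H$ is decomposable, then $K_H(m)\le 12pm$ for all $m$, and $K_H(m)\ge(1-o(1))\,pm$ as $m\to\infty$ with $H$ fixed.*

The loss does not keep growing linearly as marginals are added. Let $K(m,s)$ be the least $k$ such that every decomposable k-link anonymous release with at most $s$ cells is jointly m-anonymous.

**THEOREM 3.2 (SIZE).** *There are absolute constants $c_1,c_2>0$ such that for all $m,s\ge2$,*

$$c_1\Big(\min\{s,\log m\}+(\log s)^{1/3}\Big)\;\le\;\frac{K(m,s)}{m}\;\le\;c_2\min\Big\{s,\ \log(ms),\ \log m\,(\log s)^{1/3}\Big\}.$$

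The two sides are always within a factor $O(\log m)$, and they match in two regimes.

**COROLLARY 3.3.**

1. *For $2\le s\le m^{O(1)}$, we have $K(m,s)=\Theta(m\min\{s,\log m\})$.*
2. *For fixed $m\ge2$, we have $K(m,s)=\Theta((\log s)^{1/3})$. In particular, the smallest decomposable k-link anonymous release that forces a unique individual has $2^{\Theta(k^3)}$ cells.*

For simple junction trees, size plays no role. Say that a rooted tree has *path height* at most $h$ if its nodes can be partitioned into downward paths so that every route from the root to a leaf meets at most $h$ of them.

**THEOREM 3.4 (SHAPE).** *Let $m\ge2$. A k-link anonymous release with a junction tree of path height at most $h$ is jointly m-anonymous whenever $k\ge58\,hm\log m$. Already for $h=1$, the order $m\log m$ cannot be improved.*

Chains, including all collections of pairwise disjoint marginals, have $h=1$. A generalized table supplemented by one-attribute marginals, as in the last experiment of [12], is a star and has $h\le2$. Continuing each path into a largest subtree [16] always gives $h\le1+\log p$.

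## 4. NON-DECOMPOSABLE MARGINALS

In this section we prove Theorem 3.1(1) by building a release with exactly two witnesses. Fix $k\ge2$.

**LEMMA 4.1.** *If $H$ is not decomposable, then over suitable domains there are a nonempty set $\Sigma$ of tuples and a function $D:\Sigma\to\mathbb Z$, with $|D|\ge k$ everywhere, such that:*

1. *a tuple lies in $\Sigma$ if, for every $i$, it agrees on $E_i$ with some tuple of $\Sigma$;*
2. *the integer functions on $\Sigma$ whose marginals on all the $E_i$ vanish are exactly the integer multiples of $D$.*

*Proof.* First let $H=\{AB,BC,AC\}$. Form a simplicial complex $X$ from a circle with vertices $c_0,c_1,c_2$ by attaching two discs that wind around it $k$ and $k+1$ times. Explicitly, the disc that winds $d$ times has new vertices $o,u_0,\dots,u_{3d-1}$ and triangles

$$c_ic_{i+1}u_i,\qquad c_{i+1}u_iu_{i+1},\qquad u_iu_{i+1}o\qquad(0\le i<3d),$$

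with indices of $c$ taken modulo 3 and indices of $u$ modulo $3d$.

Let $A$, $B$ and $C$ range over the vertices, edges and triangles of $X$, and let $\Sigma$ consist of the triples $a\subset b\subset c$. Property 1 is immediate.

The triples in $\Sigma$ are the triangles of the barycentric subdivision of $X$. Since $\partial[a,b,c]=[b,c]-[a,c]+[a,b]$, a function on $\Sigma$ has zero marginals exactly when it is a 2-cycle. Every edge off the circle lies in two triangles, so a 2-cycle is constant on each coherently oriented disc. The two constants $\alpha,\beta$ are subject only to $k\alpha+(k+1)\beta=0$. Taking $(\alpha,\beta)=(k+1,-k)$ gives $D$.

Two modifications extend this example. For a cycle schema $\{AB,BC_1,C_1C_2,\dots,C_rA\}$, replace each $(a,b,c)$ by $(a,b,c,\dots,c)$. Both properties persist.

For the schema of all $(r-1)$-subsets of $r\ge4$ attributes, add $r-3$ binary attributes $z$. Use $\Sigma\times\{0,1\}^{r-3}$ and the function $(-1)^{\sum z_i}D$. Property 1 holds because some marginal contains $A,B,C$. For property 2, the marginals that omit a binary attribute force the alternating signs, and the other three force a multiple of $D$.

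Finally, every non-decomposable schema has an attribute set $V$ for which the maximal sets among the $E_i\cap V$ form either a cycle of length at least 4 or the family of all $(|V|-1)$-subsets of $V$, with $|V|\ge3$ [1, Theorem 1 and Lemma 3]. Use the corresponding example on $V$, and give every other attribute a single value. ∎

*Proof of Theorem 3.1(1).* Release the marginals of the table $T$ that equals $1+\max(-D,0)$ on $\Sigma$ and 0 elsewhere. The function $D$ takes both signs in every cell, so every cell has count greater than $k$.

By Lemma 4.1, every witness has the form $T+\theta D$ with $\theta\in\mathbb Z$. Since $|D|\ge2$, nonnegativity leaves exactly $\theta=0$ and $\theta=1$. Every tuple of $\Sigma$ has count greater than $k$ in one of these two witnesses, which gives k-combinatorial anonymity. But the first witness has count 1 wherever $D>0$, and the second has count 1 wherever $D<0$. ∎

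For the schema $\{AB,BC,AC\}$ this release has only $O(k)$ cells, against $2^{\Theta(k^3)}$ in the decomposable case.

## 5. ROUNDING ON JUNCTION TREES

In this section and the next, we fix a decomposable k-link anonymous release and put $w=f/k$. This vector is balanced, and $w_e\ge1$ for every cell.

**DEFINITION 5.1 (ROUNDING ERROR).** *The release* admits rounding error $\rho$ *if for every balanced $x$ there is an integer balanced $y$ with $|y-x|\le\rho w$.*

### 5.1 Rounding Along Paths

Our first bound applies controlled rounding by network flows [7] to one path at a time.

**LEMMA 5.1.** *A release whose junction tree has path height at most $h$ admits rounding error $h$. In particular, it admits rounding error $p$.*

*Proof.* We treat the paths from the top down, and obtain error at most $jw$ on a path that is the $j$th on its route from the root. Let $v_1,\dots,v_r$ be such a path.

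If $v_1$ is the root, put $z=0$ on the path. Otherwise, start with $z=y-x$ on the parent of $v_1$ and extend it down the path by $z_e=w_ez(\sigma)/w(\sigma)$. Here $\sigma$ is the class containing $e$, and $z(\sigma)$ is summed over the parent's cells. Then $|z|\le(j-1)w$, and $x+z$ is balanced along the path.

Form a network with a vertex for each class of each $v_i$ and one more vertex $*$. A cell of $v_i$ is an arc from its class to the class of $v_{i+1}$ to which it projects, or to $*$ if $i=r$. Add an arc from $*$ to each class of $v_1$. Then $x+z$ extends to a real circulation.

By integrality of network flows, we can round every arc up or down and still have a circulation. This defines $y$ on the path, with additional error less than $1\le w_e$. If $v_1$ has a parent, the arcs leaving $*$ already carry the parent's integer class sums. They do not change, so $y$ is balanced there too. ∎

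### 5.2 Randomized Rounding

Our second bound depends only on $s$. It uses Srinivasan's dependent rounding [17] in the following form.

**LEMMA 5.2.** *If $\xi\in\mathbb R^d$ has an integer sum, there is a random vector $\eta$ such that $\xi+\eta$ is integral, $\sum\eta_i=0$, $|\eta_i|<1$, and*

$$\mathbf E\exp\Big(\sum b_i\eta_i\Big)\le\exp\Big(\sum b_i^2/8\Big)$$

*whenever $b\ge0$ or $b\le0$.*

*Proof.* Let $\pi$ be the vector of fractional parts. While it has two fractional coordinates, move them in opposite directions by a random amount of mean zero, so that one reaches 0 or 1. The function $\prod_i(1+\pi_i(e^{b_i}-1))$ is concave along such a move, so its expectation does not increase. At the end it equals $\exp(\sum b_i\pi_i)$. At the start, Hoeffding's lemma bounds it by $\exp(\sum b_i\pi_i+\sum b_i^2/8)$. Take $\eta$ to be the total change in $\pi$. ∎

**LEMMA 5.3.** *The release admits rounding error $4\tau+5$, where $\tau=(2\ln(8s))^{1/3}$.*

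*Proof.* We define $y$, and with it $z=y-x$, from the top down. For the root class, let $z(\sigma)=\delta\in[0,1)$ make $x(\sigma)+\delta$ an integer. For any other class, $z(\sigma)$ is already determined by the parent. The numbers $x_e+w_ez(\sigma)/w(\sigma)$ in a class have an integer sum. Round them by Lemma 5.2, with fresh randomness for each class. The result is balanced, and

$$z_e=w_e\,z(\sigma)/w(\sigma)+\eta_e. \tag{1}$$

*Expanding the error.* Fix a cell $c$, and let $v_0,\dots,v_r$ be the route from the root to its node. We define functions $\varphi_j$ on $C_{v_j}$ backwards. Let $\varphi_r$ be $1/w_c$ at $c$ and zero elsewhere. Let $\bar\varphi_j(\sigma)$ be the $w$-weighted mean of $\varphi_j$ on $C_{v_j}(\sigma)$, and let $\varphi_{j-1}$ take this value throughout $C_{v_{j-1}}(\sigma)$. Then $\varphi_j\ge0$ and $\sum_e w_e\varphi_j(e)=1$.

For $e\in C_{v_j}(\sigma)$, put $a_e=\varphi_j(e)-\bar\varphi_j(\sigma)$. Since $\eta$ sums to zero in each class, repeated use of (1) gives

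$$\frac{z_c}{w_c}=\delta\bar\varphi_0+\sum_e a_e\eta_e, \tag{2}$$

where the sum is over all cells on the route and $0\le\delta\bar\varphi_0\le1$. The coefficients $a_e$ are not random.

View $\varphi_j$ as a step function on an interval starting at 0, with cell $e$ occupying length $w_e$. Then $\varphi_{j-1}$ is a rearrangement of $\bar\varphi_j$. Call a class of $v_j$, and its cells in $C_{v_j}$, *high* if $\bar\varphi_j(\sigma)\ge1/\tau$, and *low* otherwise. We use one potential for each kind.

*High cells.* Put $\omega(\zeta)=\max(\tau-\zeta,0)$. Let $\Phi(\varphi)$ be the maximum of $\int\omega\varphi$ over rearrangements of $\varphi$. It is attained by the decreasing rearrangement and lies in $[0,\tau]$.

Order the classes by decreasing $\bar\varphi_j$, and the cells within each class by decreasing $\varphi_j$. In this order,

$$\Phi(\varphi_j)-\Phi(\bar\varphi_j)\ge\int\omega a.$$

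In each class, choose a cell boundary $\zeta_\sigma$ with $a\ge0$ to its left and $a\le0$ to its right. The integral of $a$ over the class is zero. So the class contributes the integral of $(\omega(\zeta)-\omega(\zeta_\sigma))\,a(\zeta)$, which is a nonnegative function.

The high classes come first and have total length at most $\tau$, so $\omega$ has slope $-1$ on them. A high cell therefore contributes at least $|a_e|w_e^2/2\ge|a_e|/2$. Telescoping over $j$ gives

$$\sum_{e\text{ high}}|a_e|\le2\tau. \tag{3}$$

*Low cells.* Let $\psi(b)=b^2$ on $[0,2/\tau]$, continued linearly with slope $4/\tau$. The potential $\Psi(\varphi)=\int\psi(\varphi)$ lies in $[0,4/\tau]$. Writing $b_e$ for the mean of the class containing $e$, we have

$$\Psi(\varphi_j)-\Psi(\bar\varphi_j)=\sum_{e\in C_{v_j}}w_e\big[\psi(b_e+a_e)-\psi(b_e)-\psi'(b_e)a_e\big].$$

Every bracket is nonnegative by convexity. For a low cell, $a_e\ge-b_e>-1/\tau$. Its bracket equals $a_e^2$ if $a_e\le1/\tau$, and by convexity is at least $a_e/\tau$ otherwise. Telescoping gives

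$$\sum_{e\text{ low},\ a_e>1/\tau}a_e\le4,\qquad\sum_{e\text{ low},\ a_e\le1/\tau}a_e^2\le\frac4\tau. \tag{4}$$

*Conclusion.* The cells in (3) and in the first sum of (4) contribute at most $2\tau+4$ to (2) in absolute value. Split the remaining cells according to the sign of $a_e$, and let $Z$ be the contribution of either part. Lemma 5.2 and successive conditioning give $\mathbf E e^{\lambda Z}\le e^{\lambda^2/(2\tau)}$ for all real $\lambda$. Hence $\Pr(|Z|>\tau)\le2e^{-\tau^3/2}$.

It follows that $|z_c|>(4\tau+5)w_c$ with probability at most $4e^{-\tau^3/2}=1/(2s)$. A union bound over $c$ finishes the proof. ∎

## 6. CONSTRUCTING ANONYMOUS WITNESSES

This section gives three constructions. Each matches the published counts modulo some number, using few enough rows that the remainder can be filled in with large groups. We assume $m\ge2$.

**LEMMA 6.1.** *Let $G=\sum_j\lambda_jy^j$, where the $\lambda_j\ge m$ are integers and the $y^j$ are nonnegative integer balanced vectors. If $G\le f$ and $G\equiv f\pmod q$ for some integer $q\ge m$, then the release is jointly m-anonymous.*

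*Proof.* By Lemma 2.1, there are tables $Y^j$ with marginal counts $y^j$ and a table $Y$ with marginal counts $(f-G)/q$. Then $qY+\sum_j\lambda_jY^j$ is an m-anonymous witness. ∎

### 6.1 A Sparse Generating Set

**PROPOSITION 6.2.** *If $k\ge12pm$, the release is jointly m-anonymous.*

*Proof.* Round $2pw$ by Lemma 5.1 to obtain $y$ with $pw\le y\le3pw$, and take a table with marginal counts $y$. Every cell contains at least $p$ of its rows, and every row lies in exactly $p$ cells. By Hall's theorem we can choose distinct rows $r_e$, one in each cell $e$.

Let $\mathcal B$ be the list of all vectors $\chi(r_e)$, together with the following *hybrids*. For a class of a non-root node $v$, with cells $e_1,\dots,e_d\in C_v$, and for $1\le i<d$, the $i$th hybrid equals $\chi(r_{e_{i+1}})$ on the subtree of $v$ and $\chi(r_{e_i})$ elsewhere. It is balanced because the two rows belong to the same class.

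The list $\mathcal B$ generates all integer balanced vectors over $\mathbb Z$. To see this, first clear the root coordinates using the $\chi(r_e)$, and then work downwards. Once the parent of $v$ is cleared, every class of $v$ has sum zero. The $i$th hybrid minus $\chi(r_{e_i})$ vanishes outside the subtree of $v$, and on $C_v$ it moves one unit from $e_i$ to $e_{i+1}$. These differences clear $C_v$.

Next, at most $2y_c$ members of $\mathcal B$ are nonzero at a given cell $c$. Indeed, for each $v$, the hybrids made at $v$ copy their coordinate $c$ from distinct rows $r_e$ with $e\in C_v$. So the hybrids contribute at most $y_c$ in total, as do the $\chi(r_e)$.

Write $f$ as an integer combination of $\mathcal B$, and replace each coefficient by the member of $\{m,\dots,2m-1\}$ congruent to it modulo $m$. The resulting vector $G$ satisfies $G\equiv f\pmod m$ and $G\le4my\le12pmw\le f$. Apply Lemma 6.1. ∎

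### 6.2 Binary Digits

The next construction adapts the signed power-of-two decomposition of flows in [6].

**PROPOSITION 6.3.** *If the release admits rounding error $\rho$ and $k\ge58\,\rho m\log m$, it is jointly m-anonymous.*

*Proof.* Let $L=\lceil\log m\rceil$ and $q=2^L$. Put $z^0=f$, and for $1\le j\le L$ let $z^j$ be a rounding of $f/2^j$. For $0\le j<L$, the vectors $d^j=z^j-2z^{j+1}$ satisfy

$$|d^j|\le3\rho w,\qquad\sum_{j<L}2^jd^j=f-qz^L.$$

Round $4\rho w$ to a vector $g$, so that $3\rho w\le g\le5\rho w$. Then $0\le d^j+g\le8\rho w$. Set

$$G=(q+1)g+\sum_{j<L}(q+2^j)(d^j+g).$$

The total coefficient of $g$ is a multiple of $q$, so $G\equiv f\pmod q$. Also,

$$G\le q(8L+13)\rho w\le2m(8\log m+21)\rho w\le kw=f.$$

Apply Lemma 6.1. ∎

### 6.3 Random Labels

The third construction uses the split-and-mix idea of Ishai, Kushilevitz, Ostrovsky and Sahai [11]: shuffled additive shares reveal almost nothing except their total. We prove the version we need. A *labeling* of a set is a map from it to $\mathbb Z_m$. Its *histogram* records how often each label occurs.

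**LEMMA 6.4.** *Let $A$ and $B$ be disjoint sets, each of size at least $L\ge1$. Let $X'$ be a uniform labeling of $A\cup B$ subject to sum $\alpha$ on $A$ and sum $\beta$ on $B$. Let $X$ be uniform subject only to total sum $\alpha+\beta$. Their histograms are within total variation distance $\sqrt{m/2^{L+1}}$.*

*Proof.* Let $F(X)$ be the fraction of the $|A|$-subsets of $A\cup B$ on which $X$ sums to $\alpha$. A uniformly shuffled copy of $X'$ has density $mF$ with respect to the law of $X$. The distance is therefore at most

$$\tfrac12\,\mathbf E|mF-1|\le\tfrac12\sqrt{\operatorname{Var}(mF)}.$$

Let $I,J$ be $|A|$-subsets that are neither equal nor complementary. Then $I\setminus J$, $J\setminus I$ and the complement of their union are all nonempty. Use a point of the third set to enforce the total, so that all other labels are independent and uniform. Varying one label in each of the first two sets shows that the sums on $I$ and $J$ are independent and uniform.

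For each $I$, at most two sets $J$ remain, and the corresponding indicators have covariance at most $1/m$. Hence $\operatorname{Var}(mF)\le2m\big/\binom{|A|+|B|}{|A|}\le2m/2^L$. ∎

**PROPOSITION 6.5.** *If $k\ge8m\log(ms^4)$, the release is jointly m-anonymous.*

*Proof.* The case $s=1$ is trivial, so let $s\ge2$ and $L=\log(ms^4)$. Take any witness and keep each row independently with probability $1/(4m)$. The number $N_e$ of kept rows in cell $e$ has mean $\mu_e\ge2L\ge2+8\log s$. By Chernoff's bounds, it falls outside $[\mu_e/2,2\mu_e]$ with probability at most $e^{-\mu_e/8}+e^{-\mu_e/3}<1/s$. We can therefore fix a sample with

$$L\le N_e\le f_e/(2m)\quad\text{for all }e.$$

For each node $v$, let $X_v$ be a uniform labeling of the sample, subject to having sum $f_e$ modulo $m$ on each cell $e\in C_v$.

Consider a node $v$ with parent $u$, and record one histogram for each class of $v$. Starting from $X_v$, merge the cells within each class one at a time. By Lemma 6.4, each merger changes the law of the record by less than $s^{-2}$. At the end, the labeling is uniform subject only to the class sums $f(\sigma)$. Starting from $X_u$ leads to the same final law. There are fewer than $s$ mergers in all, so $X_u$ and $X_v$ can be coupled so that their records differ with probability less than $1/s$.

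These couplings can be combined by sampling down the tree. The tree has fewer than $s$ edges, so in some outcome the records agree on every edge. Fix such an outcome.

For $a\in\mathbb Z_m$ and $e\in C_v$, let $y^a_e$ count the sampled rows in $e$ that $X_v$ labels $a$. Each $y^a$ is balanced. Let $\lambda_a\in\{m,\dots,2m-1\}$ be congruent to $a$, and put $G=\sum_a\lambda_ay^a$. Then $G\equiv f\pmod m$ and $G_e\le2mN_e\le f_e$. Apply Lemma 6.1. ∎

## 7. LOWER BOUNDS

In this section we give three obstructions for decomposable releases, based on dimension, counting and parity. We then assemble the main theorems.

### 7.1 Dimension

**PROPOSITION 7.1.** *For every fixed decomposable schema $H$ with $p$ sets, $K_H(m)\ge(1-o(1))pm$ as $m\to\infty$.*

*Proof.* We first give the attributes positive rational weights so that every $E_v$ has weight 1. This can be done from the top down. If $v$ has parent $u$, then $E_u\cap E_v$ is a proper subset of $E_u$ and so has weight less than 1. The nonempty set $E_v\setminus E_u$ of new attributes can share the remainder.

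Fix an integer $q\ge2$, and let $Q$ be a common denominator of the weights. Give an attribute of weight $\alpha$ a domain of size $q^{Q\alpha}$. Every $E_v$ now has $W=q^Q$ values, and every intersection $E_u\cap E_v$ has at most $W/q$.

Consider tables with all counts positive, so that there are $pW$ cells. The balanced vectors form a space of dimension $d\ge pW(1-1/q)$. This space is rational and contains the all-ones vector, so it is spanned by its nonnegative integer members. By Lemma 2.1, it is the image of the linear map taking real tables to their marginals.

For any fixed set of fewer than $d$ tuples, the real tables whose marginals lie in the span of the corresponding vectors $\chi(t)$ form a proper subspace. There are finitely many such subspaces. For large $N$ they cannot cover the grid of tables with all counts in $[N,(1+1/q)N]$, since each contains an $O(q/N)$ fraction of it. Choose a table in the grid outside all of them.

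Its release is k-link anonymous for $k=N\Delta/W$, where $\Delta$ is the number of tuples in the domain. It has at most $(1+1/q)kW$ rows. Every witness has at least $d$ nonzero counts, so one of them is at most

$$\frac kp\cdot\frac{q+1}{q-1}.$$

Take the largest $N$ for which this is less than $m$. This shows that $\liminf_{m\to\infty}K_H(m)/m\ge p(q-1)/(q+1)$. Now let $q\to\infty$. ∎

### 7.2 Counting

**PROPOSITION 7.2.** *If $2\le m\le k\le m\min\{p,\log m\}/18$, then some k-link anonymous release of $p$ binary one-attribute marginals is not jointly m-anonymous.*

*Proof.* Let the $i$th marginal have counts $a_i$ and $3k-a_i$, where $k\le a_i<2k$. This gives $k^p$ releases.

An m-anonymous witness has at most $d=\lfloor3k/m\rfloor\le\min\{p,\log m\}/6$ distinct tuples. It is specified by $d$ counts, possibly zero, and $dp$ bits. The number of such tables is at most

$$(3k+1)^d\,2^{dp}\le k^{3d}k^{p/6}\le k^{2p/3}<k^p.\qquad∎$$

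### 7.3 Parity

The last obstruction tracks how many tuples in each cell have an odd count. Whenever two cells have the same number, a further marginal forces those numbers apart. The junction tree has a branch for every way in which a witness could respond.

**PROPOSITION 7.3.** *Let $b\ge1$ and $m\ge2$ be integers, and let $k=b\max\{m-2,1\}$. Some decomposable k-link anonymous release with $2^{O(b^3)}$ cells is not jointly m-anonymous. The implied constant is absolute.*

*Proof.* Let $W=b+2$. A *state* is a vector $y\in\{0,\dots,b\}^W$. Every state has two equal coordinates. Fix such a pair $(i,j)$ for each state. A *successor* of $y$ is a state obtained by adding a nonzero integer $d$ to $y_i$ and subtracting it from $y_j$.

*The tree.* The root is the empty sequence. The other nodes are the finite sequences of states in which each term is a successor of the previous one. The parent of a node is obtained by deleting its last term, and the *pair* of a node is the pair of its last term.

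A step of size $d$ increases $\|y\|_2^2$ by $2d^2$. So along any sequence, $\sum|d|\le R:=\lfloor Wb^2/2\rfloor$. There are $3^R$ sequences of nonzero integers with this property, including the empty one. The tree is therefore finite, with at most $1+(b+1)^W3^R=2^{O(b^3)}$ nodes.

*The counts.* Each node $v$ has $W$ cells, with count vector $f^v$. At the root, all counts equal $k+W-1$. At any other node, copy the parent's counts and move one unit between the two coordinates of the node's pair, from the larger to the smaller. Break ties arbitrarily.

Let $g=f^v-f^{\rm root}$ and $\gamma(r)=r(W-r)$. We claim that $g(I):=\sum_{i\in I}g_i\le\gamma(|I|)$ for every set $I$ of coordinates. This holds at the root. A move from $i$ to $j$ increases $g(I)$ only if $j\in I$ and $i\notin I$. Before such a move $g_i\ge g_j$, so

$$2g(I)\le g(I\cup\{i\})+g(I\setminus\{j\})\le\gamma(|I|+1)+\gamma(|I|-1)=2\gamma(|I|)-2.$$

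The claim therefore survives the move. Applying it to singletons and their complements, and using $\sum_ig_i=0$, gives $|g_i|\le W-1$. Thus all counts lie in $[k,\,k+2b+2]$.

*The release.* Give each node $v$ an attribute $A_v$ with values $1,\dots,W$. Give the edge above each non-root node an attribute whose values are the blocks of a partition of $\{1,\dots,W\}$: the node's pair is one block, and all other blocks are singletons. Let $E_v$ consist of $A_v$ and the attributes of all edges at $v$.

In the $i$th cell of $v$, set $A_v=i$ and let each edge attribute be the block containing $i$. The tree is a junction tree, and adjacent count vectors agree on their shared attribute. By Lemma 2.1, we have a decomposable k-link anonymous release with $2^{O(b^3)}$ cells.

*There is no anonymous witness.* Suppose that $T$ is an m-anonymous witness. Let $o^v_i$ be the number of distinct tuples in the $i$th cell of $v$ whose count in $T$ is odd. The vector $o$ is balanced, and $o^v\equiv f^v\pmod2$. Every odd count is at least $m'=\max\{m,3\}$, and $k=b(m'-2)$. Hence

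$$o^v_i\le\frac{k+2b+2}{m'}=b+\frac2{m'}<b+1,$$

so every $o^v$ is a state.

Let $v_0$ be the root, and obtain $v_{r+1}$ by appending $o^{v_r}$ to $v_r$. Certainly $v_1$ is a node. Suppose that $v_{r+1}$ is a node. Its pair is the pair of $o^{v_r}$. By balance, $o^{v_{r+1}}$ agrees with $o^{v_r}$ outside this pair and has the same sum on it. On the pair, the parities have changed. Thus $o^{v_{r+1}}$ is a successor of $o^{v_r}$, and $v_{r+2}$ is a node. This gives an infinite branch in a finite tree, a contradiction. ∎

For $m=2$ this release describes only $(k+2)(2k+1)$ people. Its size comes from the number of attributes and marginals.

### 7.4 Proofs of the Main Theorems

Theorem 3.1(2) is the combination of Propositions 6.2 and 7.1.

The three upper bounds in Theorem 3.2 come from Proposition 6.2 with $p\le s$, from Proposition 6.5, and from Proposition 6.3 with Lemma 5.3.

For the lower bound, a single cell of count $m-1$ shows that $K(m,s)\ge m$. This covers either term of the lower bound when that term is bounded by a constant. Otherwise, Proposition 7.2 with $p=\lfloor s/2\rfloor$ gives $K(m,s)=\Omega(m\min\{s,\log m\})$. Proposition 7.3, with $b$ the integer part of a small constant times $(\log s)^{1/3}$, gives $K(m,s)>bm/3=\Omega(m(\log s)^{1/3})$. Averaging the two bounds proves Theorem 3.2, and Corollary 3.3 follows.

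Theorem 3.4 follows from Lemma 5.1 and Proposition 6.3. Its sharpness follows from Proposition 7.2 with $p=\lceil\log m\rceil$, since a path is a junction tree for disjoint marginals. ∎

## 8. RELATED WORK

Earlier work on released counts mostly asks what can be inferred about a specified tuple, pattern or person. This includes sharp cell bounds for decomposable marginals [9], anonymity violations by views and itemset supports [2, 19], and the definitions of [12]. Bravo-Hermsdorff et al. [5] observe that a table with anonymous columns can contain a unique row, and they bound the fraction of exposed rows. Their bounds concern the true table, whereas ours concern the most anonymous consistent one. We know of no earlier bounds on $K_H$ or $K$ for general marginals.

The closest structural work is that of Atserias and Kolaitis [1], which extends [4] to relations with counts in a positive commutative monoid. They show that local consistency implies global consistency on all acyclic schemas exactly when the monoid has a transportation property. A k-anonymous table has counts in the monoid $\{0,k,k+1,\dots\}$, and Figure 1 illustrates the failure of that property. Our theorems measure the size of this failure. Their counterexamples on cyclic schemas have no global table at all, while ours must be the marginals of a real table. The large entries in Lemma 4.1 are in the spirit of the universality theorem of De Loera and Onn [8].

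The closest quantitative work is the muffin problem [10]. In our terms it concerns two disjoint marginals, each with equal counts, and real-valued witnesses. There, Metz proved that one third of the smaller count is always attainable. Iterating a constant-factor bound of this kind would lose a factor exponential in $p$.

Several of our tools come from other areas. Besides those credited in the text, see [3] for sharper analyses of split-and-mix. Expanding rounding errors backwards through averaging steps, as in (2), is a method from load balancing [14, 15], where Sauerwald and Sun [15] control them with a quadratic potential. Playing a rank-weighted potential against a quadratic one to obtain a cube root is reminiscent of the analysis of maximum overhang [13].

## 9. CONCLUSIONS AND FUTURE WORK

Kifer and Gehrke adopted decomposability to make computation easy. It is also exactly the condition on a schema under which sufficiently anonymous marginals must have an anonymous explanation. For decomposable releases of size polynomial in $k$, and for chains and stars of any size, the worst-case loss is a factor of order $\log k$.

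Two questions remain open. When $m$ grows and $s$ is superpolynomial in $m$, Theorem 3.2 leaves a gap of at most $O(\log m)$. It is also natural to ask whether marginals that share a sensitive attribute and satisfy maxent ℓ-diversity have a single integer witness that is both anonymous and diverse, with a comparably small loss.
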